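\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newcommand{\dproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Stochastic Maximum Principles with Default:\\ A Proof without It\^o's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the sufficient and equivalence maximum principles with default of Bachir Cherif, Agram and Dahl, for $C^1$ coefficients with bounded derivatives and a square integrable adjoint solution. Both follow from one identity, proved by Fubini's theorem and the isometry of stochastic integrals. It\^o's formula, local martingales and the linearised state equation are not used. The equivalence principle needs the usual test directions to be admissible, and either a bounded intensity or a mean-square derivative of the terminal state. An example shows that this last requirement cannot be omitted.
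\end{abstract}

\paragraph{Keywords:} Stochastic maximum principle, Default time, Adjoint equation, Increment formula.

\section{Introduction}

In this paper we revisit the control of a system driven by a Brownian motion and by the compensated martingale of a default time with intensity $\lambda$. For $C^1$ coefficients with bounded derivatives and a square integrable adjoint solution, Bachir Cherif et al.\ \cite[Theorems 3.2 and 3.4]{BAD} give two results. The sufficient principle says that, under concavity, a control maximising the Hamiltonian is optimal. The equivalence principle identifies the critical points of the performance functional with those of the Hamiltonian.

Their proofs follow the standard route, for which we refer to Bensoussan \cite{Ben} and Framstad et al.\ \cite{FOS}; recent sufficiency proofs of this kind are in \cite{DC,ED}. One applies It\^o's product rule to the adjoint process and a difference of states, computes the covariation, and checks that the resulting local martingale is a martingale. For the equivalence principle one differentiates the state with respect to the control, identifies a linear equation for the derivative, and repeats the computation. The existence of this derivative is an assumption in \cite{BAD}.

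We avoid these steps. A difference of two states is a time integral plus a martingale. We pair the first part with the adjoint equation by Fubini's theorem and the second by the isometry, one line each. This gives an exact formula for the increment of the performance functional. The sufficient principle follows from the sign of its integrand, and the equivalence principle from its size.

The sufficient principle is obtained with no additional hypothesis. For the equivalence principle we need the same test directions as \cite{BAD}. If $\lambda$ is bounded, we drop the assumption on the derivative of the state. If $\lambda$ is unbounded, that assumption must be made precise, since \cite{BAD} does not specify a mode of convergence. We use convergence in mean square, at the terminal time only. Remark \ref{rem:example} shows that the principle is false if convergence is required only pointwise and in $L^2(dt\times P)$.

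Several ingredients come from earlier work:\\
Exact increment formulas in deterministic control go back to Rozonoer \cite{Roz}, and their use for sufficiency to Mangasarian \cite{Man} and Leitmann and Stalford \cite{LS}.\\
Bismut \cite{Bis} introduced the stochastic duality relation that we need. Its form in Backhoff and Silva \cite[Proposition 3.1]{BS} is the closest to ours. They derive it in the Brownian case from It\^o's formula and the Burkholder--Davis--Gundy inequality. The exchanges of conditional expectation and time integration that we use instead are classical, see Dellacherie and Meyer \cite[Chapter VI]{DM}.\\
Kerimkulov et al.\ \cite[Lemma 2.3]{KSS} combine a Brownian increment formula with a stability estimate for the state, as we do in Section \ref{sec:equiv}. They use the product rule and second derivatives of the coefficients.\\
Ma et al.\ \cite{MMT} obtain necessary conditions with jumps without expanding the state. They treat the harder case of nonconvex control domains, using smoother coefficients, stochastic flows and the It\^o--Wentzell formula.

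Our contribution is thus the shorter route to the two principles, and not the type of identity used. The plan is the following:
\begin{itemize}
\item Section 2 lists the standard facts that we use.
\item Section 3 proves the increment formula and the two maximum principles.
\item Section 4 applies the same computation to logarithmic utility.
\end{itemize}

\section{Framework}

Fix $T>0$ and a probability space $(\Omega,\mathcal G,P)$ with a filtration $\mathbb G=(\mathcal G_t)$ satisfying the usual conditions. Let $W$ be a $\mathbb G$-Brownian motion, $\tau>0$ a stopping time and $H_t=\mathbf 1_{\tau\le t}$. Suppose that
\[
M_t=H_t-\int_0^t\lambda_s\,ds
\]
is a martingale for some predictable $\lambda\geq0$, which may be unbounded. In \cite{BAD}, $\mathbb G$ is generated by $W$ and $H$. We write $\|\cdot\|_2$ for the norm of $L^2(P)$ and use three spaces:
\begin{itemize}
\item $S^2$: adapted c\`adl\`ag processes $Y$ with $\|Y\|_{S^2}:=\|\sup_{t\le T}|Y_t|\|_2<\infty$.
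\item $H^2$: predictable processes $\varphi$ with $E[\int_0^T\varphi_t^2dt]<\infty$.
\item $H^2(\lambda)$: predictable processes $\psi$ with $E[\int_0^T\lambda_t\psi_t^2dt]<\infty$. By the definition of the compensator, this expectation equals $E[\psi_\tau^2\mathbf 1_{\tau\le T}]$.
\end{itemize}
For $\varphi\in H^2$ and $\psi\in H^2(\lambda)$, the process $I_t(\varphi,\psi):=\int_0^t\varphi_sdW_s+\int_0^t\psi_sdM_s$ is a square integrable martingale, and two such integrals satisfy the isometry
\begin{equation}\label{iso}
E\big[I_T(\varphi,\psi)\,I_T(\varphi',\psi')\big]
=E\Big[\int_0^T(\varphi_t\varphi'_t+\lambda_t\psi_t\psi'_t)\,dt\Big],
\end{equation}
see \cite[Section I.4]{JS}. This is the only result of stochastic calculus needed for the sufficient principle. For the equivalence principle we also use Doob's $L^2$ inequality, Gronwall's lemma, and the fact that a continuous martingale of finite variation is constant \cite[Proposition IV.1.2]{RY}.

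\section{Stochastic Maximum Principles}

Let $\mathcal V\subset\mathbb R$ be convex, and let the set $\mathcal A$ of admissible controls be any set of $\mathcal V$-valued processes in $H^2$. The state $X=X^u$ and the performance functional to be maximised are given by
\begin{gather}
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)dW_t+\gamma(t,X_{t-},u_t)dM_t,\quad X_0=x_0,\label{state}\\
J(u)=E\Big[\int_0^Th(t,X_t,u_t)\,dt+g(X_T)\Big].\nonumber
\end{gather}
We write $b_t=b(t,X_{t-},u_t)$, and likewise $\sigma_t,\gamma_t,h_t$. Using $X_{t-}$ in place of $X_t$ does not affect integrals in $dt$ or $dW_t$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[$(a)$] For fixed $(x,u)$, the real-valued coefficients $b,\sigma,\gamma,h$ are predictable and $g$ is $\mathcal G_T$-measurable. All five are $C^1$ in $(x,u)$, with partial derivatives bounded by a constant $C$.
\item[$(b)$] For each $u\in\mathcal A$, equation \eqref{state} has a unique solution in $S^2$. Along it, $(b_t),(\sigma_t)\in H^2$, $(\gamma_t)\in H^2(\lambda)$ and $E[\int_0^T|h_t|dt+|g(X_T)|]<\infty$.
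\end{enumerate}
\end{assumption}
This covers the setting of \cite{BAD}, where $b,\sigma,\gamma$ are bounded, because $E[\int_0^T\lambda_tdt]\le1$.

The Hamiltonian is
\[
\mathcal H(t,x,u,p,q,w)=h(t,x,u)+b(t,x,u)p+\sigma(t,x,u)q+\lambda_t\gamma(t,x,u)w.
\]
Throughout this section Assumption \ref{ass} is in force, and we fix $\hat u\in\mathcal A$ with state $\hat X$. As in \cite{BAD}, we work with a solution $(\hat p,\hat q,\hat w)\in S^2\times H^2\times H^2(\lambda)$ of the adjoint equation
\begin{equation}\label{adj}
d\hat p_t=-\frac{\partial\mathcal H}{\partial x}(t,\hat X_t,\hat u_t,\hat p_t,\hat q_t,\hat w_t)dt+\hat q_tdW_t+\hat w_tdM_t,\quad \hat p_T=g'(\hat X_T).
\end{equation}
This solution is part of the data of both theorems. For the solvability of such equations, see Dumitrescu et al.\ \cite{DGQS}.

\begin{notation}
To handle running and terminal terms together, let $\nu=dt+\delta_T$ on $[0,T]$, where $\delta_T$ is the unit mass at $T$, and put
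\[
F_t(x,u):=\mathcal H(t,x,u,\hat p_t,\hat q_t,\hat w_t)\quad(t<T),\qquad F_T(x,u):=g(x),
\]
\[
a_t:=\frac{\partial F_t}{\partial x}(\hat X_t,\hat u_t),\qquad D_t:=\frac{\partial F_t}{\partial u}(\hat X_t,\hat u_t).
\]
Given $u\in\mathcal A$, the symbol $\Delta$ denotes the value under $u$ minus the value under $\hat u$. Thus $\Delta X_t=X_t-\hat X_t$ and $\Delta F_t=F_t(X_t,u_t)-F_t(\hat X_t,\hat u_t)$.
\end{notation}

With $L:=I(\hat q,\hat w)$, the adjoint equation \eqref{adj} reads
\begin{equation}\label{adj2}
\int_{[s,T]}a_t\,\nu(dt)=\hat p_s+L_T-L_s,\qquad 0\le s\le T.
\end{equation}
Both partial derivatives of $F_t$ are bounded by $K_t$, where $K_t:=C(1+|\hat p_t|+|\hat q_t|+\lambda_t|\hat w_t|)$ for $t<T$ and $K_T:=C$. Since $\int_0^T\lambda_t|\hat w_t|dt=|\hat w_\tau|\mathbf 1_{\tau\le T}-I_T(0,|\hat w|)$ is square integrable,
\begin{equation}\label{K}
\int K_t\,\nu(dt)\in L^2(P).
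\end{equation}

\begin{lemma}[Increment formula]\label{lem:inc}
For every $u\in\mathcal A$,
\begin{equation}\label{inc}
J(u)-J(\hat u)=E\Big[\int(\Delta F_t-a_t\Delta X_t)\,\nu(dt)\Big].
\end{equation}
\end{lemma}

\dproof
Write $\Delta X_t=\int_0^t\Delta b_sds+N_t$ with $N:=I(\Delta\sigma,\Delta\gamma)$. All integrals below converge absolutely, by \eqref{K} and the Cauchy--Schwarz inequality. Fubini's theorem and \eqref{adj2}, conditioned on $\mathcal G_s$, give
\begin{equation}\label{fub}
E\Big[\int a_t\int_0^t\Delta b_s\,ds\,\nu(dt)\Big]
=E\Big[\int_0^T\Delta b_s\int_{[s,T]}a_t\,\nu(dt)\,ds\Big]
=E\Big[\int_0^T\hat p_s\Delta b_s\,ds\Big].
\end{equation}
Next, $N_t=E[N_T|\mathcal G_t]$ and $a$ is adapted. By \eqref{adj2} at $s=0$, the equality $E[N_T\hat p_0]=0$ and \eqref{iso},
\[
E\Big[\int a_tN_t\,\nu(dt)\Big]=E\Big[N_T\int a_t\,\nu(dt)\Big]
=E\Big[\int_0^T(\hat q_t\Delta\sigma_t+\lambda_t\hat w_t\Delta\gamma_t)\,dt\Big].
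\]
Adding the two lines yields $E[\int a_t\Delta X_t\,\nu(dt)]=E[\int_0^T(\Delta F_t-\Delta h_t)dt]$, which is \eqref{inc}.
\fproof

\subsection{Sufficient Stochastic Maximum Principle}

\begin{theorem}\label{thm:suff}
Under Assumption \ref{ass}, let $\hat u$, $\hat X$ and $(\hat p,\hat q,\hat w)$ be as above. Suppose that
\begin{enumerate}
\item[$(i)$] $g$ is concave a.s., and $(x,u)\mapsto\mathcal H(t,x,u,\hat p_t,\hat q_t,\hat w_t)$ is concave $dt\times P$-a.e.;
\item[$(ii)$] $\displaystyle\max_{v\in\mathcal V}\mathcal H(t,\hat X_t,v,\hat p_t,\hat q_t,\hat w_t)=\mathcal H(t,\hat X_t,\hat u_t,\hat p_t,\hat q_t,\hat w_t)$, $dt\times P$-a.e.
\end{enumerate}
Then $J(u)\le J(\hat u)$ for all $u\in\mathcal A$.
\end{theorem}

In \cite{BAD} the left side of $(ii)$ is printed with $X_t$. Only the case $X=\hat X$ is needed.

\medskip
\dproof
We have $\Delta F_t-a_t\Delta X_t\le D_t(u_t-\hat u_t)\le0$, $\nu\times P$-a.e. The first inequality is concavity. The second holds for $t<T$ because $\hat u_t$ maximises $F_t(\hat X_t,\cdot)$ on the convex set $\mathcal V$, and for $t=T$ because $D_T=0$. Now apply \eqref{inc}.
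\fproof

\subsection{Equivalence Maximum Principle}\label{sec:equiv}

We now drop concavity. Following \cite{BAD}, call a bounded predictable process $\beta$ of finite variation an admissible direction, $\beta\in\mathcal W(\hat u)$, if $\hat u+y\beta\in\mathcal A$ for all small $y\ge0$.

\begin{assumption}\label{ass2}
\begin{enumerate}
\item[$(a)$] For every $s\in[0,T]$ and every bounded $\mathcal G_s$-measurable $\kappa$, the process $\kappa\mathbf 1_{(s,T]}$ belongs to $\mathcal W(\hat u)$.
\item[$(b)$] Either $\lambda$ is bounded, or for each $\beta\in\mathcal W(\hat u)$ the quotient $(X_T^{\hat u+y\beta}-\hat X_T)/y$ stays bounded in $L^2(P)$ as $y\downarrow0$.
\end{enumerate}
\end{assumption}
The directions in $(a)$ are those used in \cite{BAD}, up to their value at time $s$. Part $(b)$ holds in particular when the derivative assumed in \cite{BAD} exists in mean square at time $T$.

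\begin{theorem}\label{thm:equiv}
Under Assumptions \ref{ass} and \ref{ass2}, with $(\hat p,\hat q,\hat w)$ as above, $(i)$ holds if and only if $(ii)$ does:
\begin{enumerate}
\item[$(i)$] $\displaystyle\frac{d}{dy}J(\hat u+y\beta)\Big|_{y=0+}=0$ for every $\beta\in\mathcal W(\hat u)$.
\item[$(ii)$] $\displaystyle\frac{\partial\mathcal H}{\partial u}(t,\hat X_t,\hat u_t,\hat p_t,\hat q_t,\hat w_t)=0$, $dt\times P$-a.e.
\end{enumerate}
\end{theorem}

The idea is that the integrand in \eqref{inc} has no first order term in $\Delta X$. We therefore need only the size of $\Delta X$, and never the limit of $\Delta X/y$.

\medskip
\dproof
Take $\beta\in\mathcal W(\hat u)$ and a constant $B>0$ with $|\beta|\le B$. Let $u=\hat u+y\beta$ with $y>0$ small, and put $Z^y:=\sup_t|\Delta X_t|+yB$.

\emph{Step 1: $\|Z^y\|_2=O(y)$.} The function $m(t):=E[|\Delta X_t|^2]$ is bounded, and $|\Delta b_t|$, $|\Delta\sigma_t|$, $|\Delta\gamma_t|$ are at most $C(|\Delta X_{t-}|+yB)$. If $\lambda$ is bounded, \eqref{iso} gives $m(t)\le ky^2+k\int_0^tm(s)ds$ with $k$ independent of $y$. In the other case of Assumption \ref{ass2}$(b)$, we get $m(t)\le ky^2+k\int_t^Tm(s)ds$ from
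\[
\Delta X_t=E\Big[\Delta X_T-\int_t^T\Delta b_s\,ds\,\Big|\,\mathcal G_t\Big].
\]
In both cases $\sup_tm(t)=O(y^2)$ by Gronwall's lemma. The last display and Doob's inequality then give $\|\Delta X\|_{S^2}\le2\big\||\Delta X_T|+\int_0^T|\Delta b_s|ds\big\|_2=O(y)$.

\emph{Step 2: the derivative of $J$.} Define $\varepsilon^y_t$ by
\[
\Delta F_t-a_t\Delta X_t=yD_t\beta_t+Z^y\varepsilon^y_t.
\]
Then $|\varepsilon_t^y|\le2K_t$ by the mean value theorem. Since $F_t$ is differentiable, $\varepsilon_t^y(\omega)\to0$ whenever $Z^y(\omega)\to0$. By \eqref{inc},
\[
\Big|J(\hat u+y\beta)-J(\hat u)-yE\Big[\int_0^TD_t\beta_t\,dt\Big]\Big|\le\|Z^y\|_2\,\Big\|\int|\varepsilon_t^y|\,\nu(dt)\Big\|_2 .
\]
By Step 1, every sequence $y_n\downarrow0$ has a subsequence along which $Z^{y_n}\to0$ a.s. Along it the last factor tends to $0$, by \eqref{K} and dominated convergence, first in $t$ and then in $\omega$. Hence the right side is $o(y)$, and
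\begin{equation}\label{grad}
\frac{d}{dy}J(\hat u+y\beta)\Big|_{y=0+}=E\Big[\int_0^TD_t\beta_t\,dt\Big].
\end{equation}

Thus $(ii)$ implies $(i)$. Conversely, $(i)$ with $\beta=\kappa\mathbf 1_{(s,T]}$ says that $t\mapsto\int_0^tD_r\,dr$ is a martingale. It is continuous and of finite variation, so it vanishes, and $(ii)$ follows.
\fproof

If $-\beta\in\mathcal W(\hat u)$ as well, applying \eqref{grad} to $-\beta$ shows that the derivative is two-sided. The next remark is not used in the proofs.

\begin{remark}\label{rem:example}\rm
Assumption \ref{ass2}$(b)$ cannot be omitted, even if all quotients $(X^{u+y\beta}-X^u)/y$ converge pointwise and in $L^2(dt\times P)$.

Let $T=2$, let $\xi$ be a function of $W_1$ with the standard exponential law, and put $\ell_t=\xi e^{4\xi}\mathbf 1_{t>2-e^{-4\xi}}$. Let $\tau$ be the time at which $\int_0^t\ell_sds$ reaches a standard exponential variable independent of $W$. In the filtration generated by $W$ and $H$, this Cox construction gives $\lambda_t=\ell_t\mathbf 1_{t\le\tau}$ and $P(\tau>2\,|\,W)=e^{-\xi}$. Take $x_0=0$, $\mathcal V=\mathbb R$, $\mathcal A=H^2$ and
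\[
b=\mathbf 1_{t\le1}\sin u,\qquad\sigma=h=0,\qquad\gamma=-2\sin x,\qquad g=1-\cos x.
\]
For $t\le1$ we have $X_t=\int_0^t\sin u_s\,ds$. The state then stays constant until $2-e^{-4\xi}$. After that time, it is on each path a smooth function of $X_1$ with Lipschitz constant at most $3e^{2\xi}$. So the quotients converge pointwise, and they are dominated by $B(1+3e^{2\xi}\mathbf 1_{t>2-e^{-4\xi}})\in L^2(dt\times P)$.

For $\hat u=0$ we have $\hat X=0$, and $(\hat p,\hat q,\hat w)=0$ solves \eqref{adj}. Hence $(ii)$ holds. Now let $u\equiv y\in(0,1)$ and $r=\tan(\frac12\sin y)$. Between time $1$ and default, $dX_t=2\ell_t\sin X_t\,dt$. On $\{\tau>2\}$ this gives $X_2\in(0,\pi)$ and $\tan(X_2/2)=re^{2\xi}$. As $g\ge0$, and $g\geq1$ on $[\pi/2,\pi]$,
\[
J(y)-J(0)\ge P(\tau>2,\ re^{2\xi}\ge1)=\frac r2\sim\frac y4\qquad(y\downarrow0).
\]
Thus $(i)$ fails for $\beta\equiv1$.
\end{remark}

\section{Application: Log-Utility Maximisation with Default}

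We end with the consumption problem of \cite[Section 4]{BAD}, where the possibility of a direct solution is also noted. The logarithm does not satisfy Assumption \ref{ass}, so we use the computation \eqref{fub} itself. The cash flow and the performance functional are
\begin{gather*}
dX_t=X_{t-}\big[(\alpha_t-c_t)dt+\rho_tdW_t+\mu_tdM_t\big],\qquad X_0>0,\\
J(c)=E\Big[\int_0^T\log(X_tc_t)\,dt+\theta\log X_T\Big].
\end{gather*}
Here $\alpha,\rho,\mu$ are bounded and predictable, $\mu>-1$, and $\theta>0$ is $\mathcal G_T$-measurable with $E[\theta^2+1/\theta]<\infty$. The admissible controls are the strictly positive $c\in H^2$ with $E[\int_0^T|\log c_t|dt]<\infty$. Let $X^0$ be the cash flow without consumption, and assume that $E[\int_0^T|\log X^0_t|dt+\theta|\log X_T^0|]<\infty$.

The explicit solution of the linear equation gives $\log X_t=\log X_t^0-\int_0^tc_sds$. Let $\pi_t:=E[\theta|\mathcal G_t]+T-t$. Exchanging integrals as in \eqref{fub}, we get
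\[
J(c)=E\Big[\int_0^T\log X_t^0\,dt+\theta\log X^0_T\Big]+E\Big[\int_0^T(\log c_t-\pi_tc_t)\,dt\Big].
\]
The last integrand is largest at
\[
\hat c_t=\frac1{\pi_t}=\frac{1}{E[\theta|\mathcal G_t]+T-t},
\]
which agrees $dt\times P$-a.e.\ with the predictable process $1/\pi_{t-}$. By Jensen's inequality, $E[\int_0^T\hat c_t^2dt]\le E[\int_0^T(\theta+T-t)^{-2}dt]\le E[1/\theta]$. Moreover $|\log\hat c_t|\le\hat c_t+\pi_t$. So $\hat c$ is admissible, and hence optimal, in agreement with \cite{BAD}.

\end{document}
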